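\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimaxity forces a discrete prior in binomial prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction of $M$ Bernoulli trials from $N$ observed trials under the Kullback--Leibler loss, with parameter space $[0,1]$.
For $N=M=1$, Tanaka showed that the latent information prior is discrete, but that a beta prior gives the same minimax predictive distribution.
We prove that such a continuous substitute exists for only finitely many pairs $(N,M)$.
For one-step ahead prediction with $N\ge1$, it exists exactly when $N=1,2,3,4$ or $6$.
For $N=0$, it exists exactly when $M=1,2,3$ or $5$.
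In all other cases of these two problems, and whenever $N+M\ge1000$, the finitely supported latent information prior is the only prior whose Bayesian predictive distribution is minimax.
\end{abstract}

\section{Introduction}

The latent information prior of \citet{Komaki2011} is an objective prior designed to give minimax prediction.
\citet{Tanaka2014} computed it for one observed and one future Bernoulli trial, and found three atoms.
He pointed out that such a prior is unsuitable for general use, for instance for credible regions.
He also found that the beta prior with both parameters $1/3$ gives exactly the same predictions, so in his example minimaxity does not require discreteness.
Under the squared loss this is so for every sample size $N$, because the beta prior with both parameters $\sqrt N/2$ gives the minimax estimator \citep{HL1950}.
We ask whether the same holds under the Kullback--Leibler loss.

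Let $x$ and $y$ be independent binomial counts from $N\ge0$ and $M\ge1$ trials, with success probability $\theta\in[0,1]$. Throughout,
\[
n=N+M,\qquad k=\lfloor n/2\rfloor,\qquad S(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),
\]
and $D(\theta\|\delta)$ is the divergence between two Bernoulli distributions.
A decision is a predictive distribution $q(y;x)$, and its risk is
$R_q(\theta)=\mathrm E_\theta\log\{p_\theta(y)/q(y;x)\}$.
For a prior $\pi$, put $m_l(j)=\int\theta^j(1-\theta)^{l-j}\pi(d\theta)$.
By \citet{Aitchison1975}, $q$ is Bayes for $\pi$ if and only if
\begin{equation}\label{bayes}
q(y;x)\,m_N(x)=\binom My m_n(x+y)\qquad\text{for all }x,y.
\end{equation}
The minimal Bayes risk $I(\pi)$ is the conditional mutual information of $\theta$ and $y$ given $x$.
A \emph{latent information prior} is a maximizer of $I$.
Maximizers and minimax decisions exist, and the minimax risk equals $C=\max_\pi I(\pi)$ \citep[Theorem 2 and its proof]{Komaki2011}.
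Following Tanaka, we call $\pi$ a \emph{minimax prior} if a Bayes decision for $\pi$ is minimax.
A minimax prior need not maximize $I$.

Earlier results on discreteness concern the maximizers.
For $N=0$ these are the finite-sample reference priors of \citet{BBM1989}, or the capacity-achieving inputs of the binomial channel, which have at most about $M/2$ atoms \citep{Favano2026}.
\citet{Dytso2022} prove the existence of discrete least favorable priors for Bregman losses on finite sample spaces.
Such results do not exclude a continuous minimax prior, as Tanaka's example shows.
On the asymptotic side, the results of \citet{Krichevskiy1998} and \citet{BS2004} exclude each fixed symmetric beta prior for $M=1$ and large $N$.
\citet{Komaki2012} shows that one beta prior is second-order minimax on suitably truncated parameter spaces.
These results leave open whether some density, depending on the sample size, is exactly minimax.

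We show that, with finitely many exceptions, there is exactly one minimax prior and it is discrete (Theorem~\ref{large}).
We list all exceptions for $M=1$ (Theorem~\ref{onestep}) and for $N=0$ (Theorem~\ref{nodata}).
The finitely many pairs with $N\ge1$, $M\ge2$ and $N+M<1000$ are not classified here.

The idea is as follows.
A second minimax prior can exist only if the minimax risk function touches its maximum as often as possible.
Its polynomial part is then a Hermite interpolant of the entropy, and the Bernstein coefficients of every such interpolant oscillate.
For a Bayes decision, these coefficients are built from logarithms of moments, and moment inequalities forbid the oscillation.
The numerical steps below are evaluations of elementary functions at specified points. Tabulated function values are rounded in the last place.

\section{Result}

\subsection{Latent information prior}

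We first reduce the question to the number of atoms.
The reduction uses the classical geometry of moment spaces \citep{KS1966}.

\begin{theorem}\label{dich}
For all $N\ge0$ and $M\ge1$, the minimax decision $q^*$ and the latent information prior $\pi_{LI}$ are unique.
The prior $\pi_{LI}$ is symmetric about $1/2$ and is supported on at most $k+2$ points.
\begin{itemize}
\item[(i)] If it has $k+2$ atoms, then they include $0$ and $1$, and some minimax prior has a positive analytic density on $[0,1]$.
\item[(ii)] Otherwise $\pi_{LI}$ is the only minimax prior.
\end{itemize}
\end{theorem}

\begin{proof}
Let $q^*$ be any minimax decision. Its risk at $1/2$ is finite, so all its entries are positive.
If $q^*$ is Bayes for $\pi$, then \eqref{bayes} gives $m_n(j+1)=\rho_jm_n(j)$ for $0\le j<n$, where $\rho_j>0$ depends only on $q^*$.
Since $\sum_j\binom njm_n(j)=1$, all $m_n(j)$ are positive and determined by $q^*$, and $\pi$ has no other Bayes decision.

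For any latent information prior $\pi$ we have $C=I(\pi)\le\int R_{q^*}d\pi\le C$.
Hence $q^*$ is Bayes for $\pi$, and $R_{q^*}=C$ on the support of $\pi$.
It follows that $q^*$ is unique, and therefore symmetric.
The minimax priors are exactly the priors with the same moments as $\pi$ up to order $n$.

By \eqref{bayes} we can write
\begin{equation}\label{defP}
R_{q^*}=C-M(S-P),\qquad
MP(\theta)=\mathrm E_\theta\log\frac{m_N(x)}{m_n(x+y)}-C.
\end{equation}
Here $P\le S$, and $P$ is a polynomial of degree at most $n$. By symmetry its degree is at most $2k$.

Define the index of a subset of $[0,1]$ by counting interior points twice and endpoints once.
Interior zeros of $S-P$ are multiple, and $S^{(2k+2)}<0$ on $(0,1)$.
By Rolle's theorem, the set $\{S=P\}$ has index at most $2k+2$.
It therefore has at most $k+2\le n+1$ points.
A prior on this set is determined by its moments up to order $n$, so $\pi_{LI}$ is unique and symmetric.
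In particular, the index of its support is even.

If this index is at most $2k$, some polynomial of degree at most $n$ is nonnegative on $[0,1]$ and vanishes there exactly on the support.
Its integral under any minimax prior is zero.
That prior is then concentrated on the same support, and equals $\pi_{LI}$.

If the index is $2k+2$, then $P$ is the Hermite interpolant of $S$ on the support, and
\begin{equation}\label{rem}
S(\theta)-P(\theta)=\frac{S^{(2k+2)}(\bar\theta)}{(2k+2)!}\prod_i(\theta-\theta_i)
\end{equation}
for some $\bar\theta\in(0,1)$. The product runs over the atoms, with interior atoms taken twice.
If all atoms were interior, the right side would be negative off the support.
Thus the atoms are $0$, $1$ and $k$ interior points.

In this case no nonzero polynomial of degree at most $n$ that is nonnegative on $[0,1]$ vanishes on the support.
So the moment vector of $\pi_{LI}$ is interior to the convex hull of $\{(\theta,\dots,\theta^n):0\le\theta\le1\}$.
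Every such interior point is the moment vector of a density proportional to $\exp(\sum_{i=1}^n\lambda_i\theta^i)$ on $[0,1]$ \citep[Theorem 9.2]{BN1978}.
\end{proof}

\begin{definition}
The pair $(N,M)$ is \emph{saturated} if case (i) of Theorem~\ref{dich} holds.
\end{definition}

\begin{remark}\label{suff}
Let $\pi$ be a symmetric prior with atoms at $0$, $1$ and $k$ interior points, and let $P$ be the Hermite interpolant of $S$ there.
Then $P\le S$ by \eqref{rem}.
If the Bayes decision for $\pi$ has risk $\text{const}-M(S-P)$, its Bayes risk equals its maximal risk.
Then $\pi=\pi_{LI}$, and $(N,M)$ is saturated.
\end{remark}

\subsection{Interpolation of the entropy}

Put $s=(1-2\theta)^2$. From $S=\log2-\sum_{i\ge1}s^i/\{2i(2i-1)\}$ we get $S=(1-s)H(s)$, where
\[
H(s)=\sum_{i\ge0}h_is^i=\int_0^1\frac{du}{(1+u)(1-u^2s)},\qquad h_i=\int_0^1\frac{u^{2i}}{1+u}\,du .
\]
Note that $h_0=\log2$, $h_{i-1}-h_i=1/\{2i(2i-1)\}$ and $1/(4i+2)<h_i<1/(2i+1)$.

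Let $k\ge1$. In the saturated case,
\begin{equation}\label{PT}
P=(1-s)T(s),
\end{equation}
where $T$ is the polynomial of degree less than $k$ that interpolates $H$ at the values $s_1,\dots,s_k$ of $s$ at the interior atoms.
Repeated nodes prescribe derivatives.
We study \eqref{PT} for arbitrary nodes in $[0,1)$, and write $P^0$ for the case in which all nodes are zero. Put
\[
U_l=(-1)^{l-1}(1-s)^ls^{k-l},\qquad 1\le l\le k.
\]

\begin{lemma}\label{nodes}
We have $P=P^0+\sum_{l=1}^ka_lU_l$, where each $a_l$ is nonnegative and nondecreasing in each node.
If two of the nodes equal $\sigma$, then
\[
4a_1\ge1-\frac1{(1+\eta)^2},\qquad a_2\ge\frac{2k+1}8\Bigl(\frac\eta{1+\eta}\Bigr)^2,
\qquad\text{where }\eta=\frac{2\sigma}{(2k+1)(1-\sigma)} .
\]
\end{lemma}

\begin{proof}
All divided differences of $H$ on $[0,1)$ are positive.
By Newton's formula, increasing one node adds to $T$ a positive multiple of $\prod(s-s_i)$, taken over the other nodes.
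Since $s-s_i=(1-s_i)s-s_i(1-s)$, this adds to $P$ a nonnegative combination of the $U_l$.
This proves the first claim.

For the bounds we may therefore take the nodes $\sigma,\sigma,0,\dots,0$.
The interpolant of $1/(1-u^2s)$ at $s_1,\dots,s_k$ is
\[
\frac1{1-u^2s}\Bigl\{1-\prod_{i=1}^k\frac{u^2(s-s_i)}{1-u^2s_i}\Bigr\}.
\]
Put $\tau=\sigma/(1-\sigma)$ and $\xi=1/\{1+\tau(1-u^2)\}$.
Then $(s-\sigma)/(1-u^2\sigma)=s-\tau\xi(1-u^2s)$.
Moving two nodes from $0$ to $\sigma$ thus changes this interpolant by
\[
u^{2k}s^{k-2}\{\tau\xi(1+\xi)s-\tau^2\xi^2(1-s)\}.
\]
Hence $a_1=\tau h_k\mathrm E(\xi+\xi^2)$ and $a_2=\tau^2h_k\mathrm E\xi^2$, where $u$ has density $u^{2k}/\{(1+u)h_k\}$.
The mean of $1-u^2$ is $(h_k-h_{k+1})/h_k<2/(2k+1)$.
Jensen's inequality gives $\mathrm E\xi^i\ge(1+\eta)^{-i}$ for $i=1,2$.
The bounds now follow from $\tau h_k\ge\eta/4$.
\end{proof}

For a polynomial $Q$ of degree at most $n$, define its scaled Bernstein coefficients $Q_j$ and their negative second differences by
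\[
Q(\theta)=\frac1n\sum_{j=0}^nQ_j\binom nj\theta^j(1-\theta)^{n-j},\qquad
\Lambda_j(Q)=2Q_j-Q_{j-1}-Q_{j+1}.
\]
Let $G_j=\sum_{1\le i\le j/2}2/(2i-1)$.
Up to an additive constant, these are the numbers used in the entropy estimator of \citet{Grassberger2003}.

\begin{lemma}\label{coef}
In each formula below, the first line is for even $n$ and the second for odd $n$:
\begin{align}
(U_l)_j&=(-1)^{j-1}4^ln\,\frac{\binom{n-2l}{j-l}}{\binom nj}\times
\begin{cases}1,\\ (n-2j)/(n-2l),\end{cases}\label{Uj}\\
\Lambda_j(P^0)&=\begin{cases}
\dfrac{n-(-1)^jn}{j(n-j)}-4(-1)^jnh_k,\\[2ex]
\dfrac{n-(-1)^j(n-2j)}{j(n-j)}-4(-1)^j(n-2j)h_k,\end{cases}\label{Lj}\\
P^0_j&=j(G_n-G_j)+(n-j)(G_n-G_{n-j})+
\begin{cases}(nh_k-1)\{1-(-1)^j\},\\ h_k\{n-(-1)^j(n-2j)\}.\end{cases}\label{Pj}
\end{align}
\end{lemma}

\begin{proof}
The ordinary Bernstein coefficients of $(1-2\theta)^r$ are $(-1)^i$ in degree $r$, and $(-1)^i(r+1-2i)/(r+1)$ in degree $r+1$.
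With $1-s=4\theta(1-\theta)$, this gives \eqref{Uj}.

Next, $P^0=\log2-\sum_{i=1}^ks^i/\{2i(2i-1)\}-h_ks^k$. Differentiating twice in $\theta$, we obtain
\[
-\theta(1-\theta)(P^0)''=1-s^k+2k(2k-1)h_kU_1 .
\]
The $j$th coefficient of $-\theta(1-\theta)Q''$ is $j(n-j)\Lambda_j(Q)$, which gives \eqref{Lj}.

Finally, the second difference of $jG_j$ is $2+2/j$ at odd $j$ and $-2$ at even $j$.
So the right side of \eqref{Pj} satisfies \eqref{Lj}. It also vanishes at $j=0$ and $j=n$, and hence equals $P_j^0$.
\end{proof}

The two lemmas give the following rule.
Increasing a node raises $P_j$ for odd $j$ and lowers it for even $j$, in the weak sense.
This holds for all $j$ when $n$ is even, and for $j\le k$ when $n$ is odd. In particular, for these $j$,
\begin{equation}\label{sign}
(-1)^{j-1}(P_j-P_j^0)=\sum_la_l\,|(U_l)_j|\ge0 .
\end{equation}
We also use the inequality $2/r<\log\{(r+1)/(r-1)\}$ for $r>1$. It implies
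\begin{equation}\label{Glog}
G_j-G_i\le\log(j/i)\qquad\text{for even }j\ge i\ge2 .
\end{equation}

\subsection{Uniqueness of the minimax prior}

\begin{theorem}\label{large}
If $N\ge0$, $M\ge1$ and $N+M\ge1000$, then $\pi_{LI}$ is the only minimax prior.
\end{theorem}

The Bayes property enters through the next lemma. Put $L=\log(n+1)$.

\begin{lemma}\label{floor}
The polynomial $P$ in \eqref{defP} satisfies $P_j\ge nS(j/n)-L$ for $0<j<n$.
If the smallest positive atom $t$ of $\pi_{LI}$ exceeds $2/n$, then $nt-2-2\log(nt/2)\le2L$.
\end{lemma}

\begin{proof}
By the chain rule, the risk of a Bayesian predictive distribution is the sum of its one-step risks after $l=N,\dots,n-1$ observations.
For the uniform prior, the $l$th term is at most $\log\{(l+2)/(l+1)\}$.
This follows from Jensen's inequality and the bound $\mathrm E(z+1)^{-1}\le1/\{(l+1)\theta\}$ for a count $z$ from $l$ trials.
These upper bounds decrease in $l$, so $C/M$ is at most their average over $0\le l<n$. Thus
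\begin{equation}\label{Cbound}
nC/M\le L.
\end{equation}

Given $x+y=j$, the count $x$ is hypergeometric with mean $Nj/n$. By \eqref{defP},
\[
(M/n)P_j+C=\mathrm E\{\log m_N(x)\mid x+y=j\}-\log m_n(j).
\]
Put $f=\theta^j(1-\theta)^{n-j}$. By H\"older's inequality, the first term on the right is at least $\log\int f^{N/n}d\pi_{LI}$.
Since $f\le e^{-nS(j/n)}$, we have $f^{N/n}\ge fe^{MS(j/n)}$.
The right side is therefore at least $MS(j/n)$, and \eqref{Cbound} gives the first claim.

Once a success has been seen, the predictive probability of success is at least $t$.
For $0<\theta\le t$, it follows that
\[
C\ge R_{q^*}(\theta)\ge\sum_{l=N}^{n-1}\{1-(1-\theta)^l\}D(\theta\|t)\ge M\Bigl(1-\frac1{n\theta}\Bigr)D(\theta\|t).
\]
The last step again compares with the average over $0\le l<n$.
Take $\theta=2/n$, and use \eqref{Cbound} and $D(\theta\|t)\ge t-\theta-\theta\log(t/\theta)$.
\end{proof}

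\begin{proof}[Proof of Theorem~\ref{large}]
Suppose that $(N,M)$ is saturated.
Since $L>6.9$, we have $L>2+2\log(3L/2)$, so Lemma~\ref{floor} gives $t\le3L/n<0.021$.
The node $\sigma=(1-2t)^2$ occurs twice, and $\sigma/(1-\sigma)\ge(1-4t)/(4t)$.
In Lemma~\ref{nodes} we therefore have $\eta\ge0.15/L$ and $\eta/(1+\eta)\ge0.146/L$.

Choose an even $j$ with $n/4\le j\le n/4+2$. By \eqref{Uj},
\[
|(U_2)_j|\ge16j(j-1)(n-j)(n-j-1)(n-2j)/n^4\ge0.27n .
\]
For even $n$, \eqref{Pj} and \eqref{Glog} give $P_j^0\le nS(j/n)$.
For odd $n$ we have $G_n=G_{n-1}$ and $G_{n-j}=G_{n-j-1}$, and the same formulas give
\[
P_j^0\le nS(j/n)+\frac{j(n-j)}{n(n-j-1)}+2jh_k\le nS(j/n)+1 .
\]
By \eqref{sign} and Lemma~\ref{floor},
\[
1+L\ge P_j^0-P_j\ge a_2|(U_2)_j|\ge0.0007\,n^2/L^2 .
\]
At $n=1000$ the left side is less than $8$ and the right side exceeds $14$.
Since $n^2/\{L^2(1+L)\}$ increases for $n\ge1000$, this is a contradiction.
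\end{proof}

\subsection{One-step ahead prediction}

\begin{theorem}\label{onestep}
Let $M=1$ and $N\ge1$.
For $N\in\{1,2,3,4,6\}$, there is a minimax prior with a positive analytic density.
For $N=5$ and every $N\ge7$, the only minimax prior is $\pi_{LI}$.
\end{theorem}

A decision is now a vector $\delta=(\delta_0,\dots,\delta_N)$ with $\delta_x=q(1;x)$.
Its risk is $E-S$, where $E$ is the polynomial with coefficients
\[
E_j=-j\log\delta_{j-1}-(n-j)\log(1-\delta_j).
\]
Terms with a zero factor are omitted. For the minimax decision, \eqref{defP} reads
\begin{equation}\label{EP}
E_j=P_j+c,\qquad c=nC.
\end{equation}
Put $\varepsilon_j=E_j-nS(j/n)$.
The key lemma says that, for a Bayes decision, $E_3$ cannot be much higher than its two neighbours when they are low.

\begin{lemma}\label{peak}
Let $n\ge n_0\ge6$, and let $\delta$ be the Bayes decision for a prior with positive mass in $(0,1)$.
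Suppose $\varepsilon_2\le b_2$ and $\varepsilon_4\le b_4$, where $b_2,b_4>0$.
Put $u_0=e^{b_2/2}-1$ and $v_0=e^{b_4/(n_0-4)}-1$. Let $\mu_0,\nu_0$ be the positive roots of
\[
\mu^2=u_0v_0\mu+u_0(1+v_0)(e^{b_4/4}-1),\qquad
\nu^2=u_0v_0\nu+v_0(1+u_0)(e^{b_2/(n_0-2)}-1).
\]
If $\mu_0,\nu_0<1$, then $\Lambda_3(E)\le\max\{A,B,A+B-K\}$, where
\[
A=-4\log(1-\mu_0),\quad B=-(n_0-2)\log(1-\nu_0),\quad K=2\sqrt{\frac{b_2b_4\mu_0\nu_0}{u_0v_0}} .
\]
\end{lemma}

\begin{proof}
The odds $w_j=\delta_j/(1-\delta_j)=m_n(j+1)/m_n(j)$ are nondecreasing by the Cauchy--Schwarz inequality. Thus
\[
\alpha_j=\log\frac{1-\delta_{j-1}}{1-\delta_j}\ge0,\qquad\beta_j=\log\frac{\delta_j}{\delta_{j-1}}\ge0 .
\]
Directly from the definitions,
\begin{gather}
\varepsilon_j=j\beta_j+nD(j/n\|\delta_j)=(n-j)\alpha_j+nD(j/n\|\delta_{j-1}),\label{eps}\\
\Lambda_3(E)=4\beta_3+(n-2)\alpha_3-2\beta_2-(n-4)\alpha_4.\label{L3}
\end{gather}
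Put $u=e^{\beta_2}-1$, $v=e^{\alpha_4}-1$, $\mu=1-e^{-\beta_3}$ and $\nu=1-e^{-\alpha_3}$.

Consider $w=\theta/(1-\theta)$ under the probability measure proportional to $\theta^3(1-\theta)^{n-3}\pi(d\theta)$.
The variances of $w$ and $1/w$ are $w_3(w_4-w_3)$ and $(w_2-w_1)/(w_1w_2^2)$. Their covariance is $1-w_3/w_2$.
In terms of $\delta$, the covariance inequality becomes
\begin{equation}\label{hankel}
uv=\frac{\delta_2-\delta_1}{\delta_1}\cdot\frac{\delta_4-\delta_3}{1-\delta_4}\ge\frac{(\delta_3-\delta_2)^2}{\delta_3(1-\delta_2)}=\mu\nu .
\end{equation}
Multiplying \eqref{hankel} by $(1-\delta_2)/\delta_3$, or by its reciprocal, gives
\[
\mu^2\le uv\mu+u(1+v)(e^{\beta_4}-1),\qquad
\nu^2\le uv\nu+v(1+u)(e^{\alpha_2}-1).
\]

Let $\rho=(n_0-2)/(n-2)$, so that $(n_0-4)/(n-4)\le\rho\le1$.
By \eqref{eps} and convexity of the exponential,
\[
u\le u_0,\quad v\le\rho v_0,\quad\beta_4\le b_4/4,\quad e^{\alpha_2}-1\le\rho\,(e^{b_2/(n_0-2)}-1).
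\]
Hence $\mu=\mu_0X^2$ and $\nu=\rho\nu_0Y^2$ for some $X,Y\in[0,1]$.
Concavity of the logarithm now gives
\[
4\beta_3\le AX^2,\quad(n-2)\alpha_3\le BY^2,\quad
2\beta_2\ge\frac{b_2u}{u_0},\quad(n-4)\alpha_4\ge\frac{b_4v}{\rho v_0}.
\]
By the arithmetic--geometric mean inequality and \eqref{hankel}, the last two quantities sum to at least $KXY$.
So \eqref{L3} is at most $AX^2+BY^2-KXY$.
This function is convex in each variable, and its maximum on $[0,1]^2$ is attained at a corner.
\end{proof}

To apply the lemma we need upper bounds on the minimax risk.

\begin{lemma}\label{cbound}
For $M=1$ and $N\ge1$, we have $c\le0.623+1/(12n)$. For $n=9$, we have $c\le0.486$.
\end{lemma}

\begin{proof}
Let $\psi$ be the digamma function, and put $\kappa=e^{\psi(1)}=0.56145\ldots$.
Then $\psi(x+1)\le\log(x+\kappa)$ for all integers $x\ge0$.
This is checked directly for $x\le2$, and follows from $\psi(x+1)<\log x+1/(2x)$ for $x\ge3$.
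The formula $\psi(x+1)-\psi(1)=\int_0^1(1-u^x)/(1-u)\,du$ gives
\[
\psi(n)-\mathrm E_\theta\psi(x+1)=\int_\theta^1\frac{1-(1-v)^N}v\,dv\le-\log\theta .
\]
For $\delta_x=(x+\kappa)/(N+2\kappa)$, it follows that
$\mathrm E_\theta\log(\theta/\delta_x)\le\log(N+2\kappa)-\psi(n)$.
The same bound holds with successes and failures exchanged, so it bounds the risk.
Since $\psi(n)>\log n-1/(2n)-1/(12n^2)$, we get $c\le2\kappa-1/2+1/(12n)$.

For $n=9$, take the symmetric decision with
\[
(\delta_0,\dots,\delta_4)=(0.0525,\,0.204,\,0.2735,\,0.4005,\,0.5).
\]
Using \eqref{Pj} we find
\[
\begin{array}{c|ccccc}
j&0&1&2&3&4\\\hline
P_j^0&0&4.2904&4.9393&6.4749&6.6404\\
E_j-P_j^0&0.4854&0.4818&0.4766&0.4844&0.4855
\end{array}
\]
Since $P^0\le S$, the risk of this decision is at most $0.486/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{onestep}]
First let $n=6$ or $n\ge8$, and suppose that $(N,1)$ is saturated.
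We bound $\varepsilon_2$ and $\varepsilon_4$ from above, and $\Lambda_3(E)=\Lambda_3(P)$ from below.

\medskip\noindent\emph{Even $n\ge6$.}
By \eqref{Pj}, \eqref{sign} and \eqref{Glog}, we have $\varepsilon_2,\varepsilon_4\le c\le0.64$.
By \eqref{Lj} and \eqref{sign},
\[
\Lambda_3(P)\ge\frac{2n}{3(n-3)}+\frac{2n}{n+1}>\frac83 .
\]

\medskip\noindent\emph{Odd $n\ge9$.}
Let $t$ be the smallest interior atom. Then $\delta_x\ge t$ for $x\ge1$.
If $t/(1-t)\ge\lambda/N$ for some $\lambda>1$, evaluating the risk at $\theta=1/n$ gives
\[
c\ge\Bigl\{1-\Bigl(1+\frac1N\Bigr)^{-N}\Bigr\}\Bigl\{n\log\Bigl(1+\frac{\lambda-1}n\Bigr)-\log\lambda\Bigr\}.
\]
Both factors increase with $n$.
The right side exceeds $0.49$ for $n=9$, $\lambda=3.2$, and exceeds $0.64$ for $n\ge11$, $\lambda=3.6$.
By Lemma~\ref{cbound}, $t/(1-t)<\lambda/N$ with these choices of $\lambda$.
Lemma~\ref{nodes} with $\sigma=(1-2t)^2$ then gives
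\[
\eta\ge\frac{(N-\lambda)^2}{2\lambda N(N+1)}\ge0.05,\qquad4a_1\ge0.0929 .
\]
By \eqref{Uj} and \eqref{sign},
\begin{equation}\label{gain}
(-1)^{j-1}(P_j-P_j^0)\ge0.0929\,\frac{j(n-j)(n-2j)}{(n-1)(n-2)},\qquad j=2,3,4 .
\end{equation}
The three fractions increase with $n$.
They equal $5/4,\,27/28,\,5/14$ at $n=9$, and $7/5,\,4/3,\,14/15$ at $n=11$.

Lemma~\ref{coef} gives
\[
P_2^0=2G_n-2+4h_k,\quad P_4^0=4G_n-\frac{20}3-\frac4{n-2}+8h_k,\quad\Lambda_3(P^0)=\frac23+4(n-6)h_k .
\]
When $n$ is replaced by $n+2$, $P_2^0$ increases by less than $4/n$, and $P_4^0$ by less than $4/n+4/(n-2)$.
Meanwhile $nS(j/n)$ increases by
\[
\int_n^{n+2}\log\frac v{v-j}\,dv\ge2\log\frac{n+1}{n+1-j},
\]
which is larger in both cases.
So $P_j^0-nS(j/n)$ decreases along odd $n$, for $j=2,4$.
These two differences are at most $0.172$ and $0.458$ at $n=9$, and at most $0.124$ and $0.358$ at $n=11$.
Also $\Lambda_3(P^0)>1.37$ at $n=9$, and $\Lambda_3(P^0)>2/3+10/11$ for $n\ge11$.

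\medskip\noindent\emph{The contradiction.}
Combining these estimates with \eqref{EP}, \eqref{gain} and Lemma~\ref{cbound} gives the upper bounds $b_2,b_4$ and the last column of the following table.
The remaining columns are the quantities of Lemma~\ref{peak}.
\[
\begin{array}{l|ccc|cc|ccc|c}
n&n_0&b_2&b_4&\mu_0&\nu_0&A&B&A+B-K&\Lambda_3(E)\\\hline
\text{even},\ \ge6&6&0.64&0.64&0.3796&0.3796&1.910&1.910&2.531&>2.66\\
9&9&0.542&0.911&0.3417&0.1796&1.673&1.386&1.663&>1.69\\
\text{odd},\ \ge11&11&0.63&0.91&0.3549&0.1459&1.753&1.420&1.653&>2.03
\end{array}
\]
Each row contradicts Lemma~\ref{peak}. This proves uniqueness for $N=5$ and $N\ge7$.

\medskip
For the remaining $N$, we construct a symmetric prior with $k+2$ atoms such that $E_j=P_j+c$ for $0\le j\le k$ and some constant $c$.
Remark~\ref{suff} then applies.
The values $\delta_1,\dots,\delta_{N-1}$ depend only on the interior atoms and their relative weights.
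By adding equal positive masses at $0$ and $1$, we can give $\delta_0$ any value in $(0,t)$, where $t$ is the smallest interior atom.
The equation for $j=0$ is $\delta_0=1-e^{-c/n}$.

\medskip\noindent\emph{$N=1,2$.}
The interior atom is $1/2$, and $P_1=4\log2$.
The equation for $j=1$ is $1-\delta_0=4\delta_0$ for $N=1$, which is Tanaka's solution.
For $N=2$ it is $(1-\delta_0)^3=4\delta_0$. Each has a root in $(0,1/2)$.

\medskip\noindent\emph{$N=3,4$.}
Take interior atoms $(1\pm\sqrt\sigma)/2$, so that $T$ is the tangent to $H$ at $\sigma$.
For $N=3$ we have $\delta_1=(1-\sigma)/2$ and $E_2=-4\log\delta_1$.
For $N=4$ we have $\delta_1=(1-\sigma)/(2+2\sigma)$ and $E_2=-2\log\delta_1+3\log2$.
Define $c=E_2-P_2$, which increases with $\sigma$, and put $\delta_0=1-e^{-c/n}$. We find
\[
\begin{array}{cc|cccr}
N&\sigma&P_1&P_2&c&E_1-P_1-c\\\hline
3&0&3.545&2.667&0.106&2.07\\
3&0.1&3.638&2.529&0.665&-0.63\\
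4&0.1&3.638&3.716&0.151&1.83\\
4&0.2&3.743&3.626&0.651&-0.67
\end{array}
\]
In each case the equation for $j=1$ holds at an intermediate $\sigma$. There $0<\delta_0<0.17<t$, as required.

\medskip\noindent\emph{$N=6$.}
Take interior atoms $1/2$ and $(1\pm\sqrt\sigma)/2$, so that the nodes are $0,\sigma,\sigma$ and $\delta_3=1/2$.
On the rectangle $0.22\le\sigma\le0.3$, $0.45\le c\le0.5$, solve the equations for $j=0,1,3$:
\[
\delta_0=1-e^{-c/7},\quad\delta_1=1-e^{-(P_1+c+\log\delta_0)/6},\quad\delta_2=e^{-(P_3+c-4\log2)/3}.
\]
Since $P_1$ and $P_3$ increase with $\sigma$, $\delta_1$ increases and $\delta_2$ decreases in each of $\sigma$ and $c$.
On the rectangle, $0.26<\delta_1<0.29$ and $0.33<\delta_2<0.35$.
Hence both $E_2-c$ and
\[
g=\frac{1-2\delta_1}{\delta_1}\cdot\frac{1-\delta_2}{1-2\delta_2}-\frac{2(1+\sigma)}{1-\sigma}
\]
decrease in each variable. At two corners,
\[
\begin{array}{cc|ccc|cr}
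\sigma&c&P_1&P_2&P_3&E_2-c&g\\\hline
0.22&0.5&4.1420&4.2529&5.4921&4.141&0.15\\
0.3&0.45&4.2141&4.1468&5.5414&4.262&-0.16
\end{array}
\]
Because $P_2$ is monotone in $\sigma$, the function $E_2-c-P_2$ is positive on the edge $c=0.45$ and negative on the edge $c=0.5$.
The function $g$ is positive on the edge $\sigma=0.22$ and negative on the edge $\sigma=0.3$.
Two continuous functions with such signs on opposite edges have a common zero, by the Poincar\'e--Miranda theorem \citep{Kulpa1997}.

It remains to realize this solution by a prior. Put $w=t/(1-t)$, so that $w+1/w=2(1+\sigma)/(1-\sigma)$.
We need positive $\kappa_0,\kappa_1$ such that the numbers $m(j)=\kappa_0+\kappa_1(w^j+w^{7-j})$ satisfy $m(j)/m(j+1)=(1-\delta_j)/\delta_j$ for $j=1,2$.
The condition for $j=2$ can be met because
\[
1<\frac{1-\delta_2}{\delta_2}<2.1<\frac{1+3\sigma}{1-\sigma}=\frac{w^2+w^5}{w^3+w^4}.
\]
Since $\{m(1)-m(2)\}/\{m(2)-m(3)\}=w+1/w$, the condition for $j=1$ is then $g=0$.
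Finally, $\delta_0<0.07<t$.
\end{proof}

\subsection{Prediction without data}

For $N=0$, the minimax decision is the code with minimax redundancy for Bernoulli sequences of length $M$.
The next theorem says when that code is a mixture with respect to a density.

\begin{theorem}\label{nodata}
Let $N=0$.
For $M\in\{1,2,3,5\}$, there is a minimax prior with a positive analytic density.
For $M=4$ and every $M\ge6$, the only minimax prior is $\pi_{LI}$.
\end{theorem}

\begin{proof}
Now \eqref{defP} reads $P_j=-C-\log m_n(j)$. The Cauchy--Schwarz inequality therefore gives $\Lambda_2(P)\ge0$ for $n\ge3$.
Suppose the pair is saturated, with $n\ge4$ even or $n\ge7$ odd.
Then \eqref{sign} gives $\Lambda_2(P)\le\Lambda_2(P^0)$.
By \eqref{Lj}, the latter equals $-4nh_k$ or $2/(n-2)-4(n-4)h_k$, respectively.
Both are negative, a contradiction.

For the other cases we use Remark~\ref{suff}.
For $M=1$, take equal masses at $0$ and $1$.
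For $M=2,3$, take atoms at $0,1/2,1$ with $m_n(0)/m_n(1)=e^{P_1}=16$.
For $M=5$, interior atoms at $(1\pm\sqrt\sigma)/2$ give $m_5(1)/m_5(2)=(1+3\sigma)/(1-\sigma)$, and this must equal $e^{P_2-P_1}$.
At $\sigma=0$ we have $P_2-P_1>0.22$. At $\sigma=0.1$ we have $P_2-P_1<0.08<\log(13/9)$.
So a suitable $\sigma\in(0,0.1)$ exists.
Since $e^{P_1}>e^3>(1-t)/t$, positive end masses can be chosen to make $m_5(0)/m_5(1)=e^{P_1}$.
\end{proof}

Uniqueness also constrains priors that are only nearly minimax.

\begin{corollary}
Fix a pair $(N,M)$ that is not saturated.
If the maximal risks of Bayes decisions for priors $\pi_1,\pi_2,\dots$ tend to $C$, then $\pi_i$ converges weakly to $\pi_{LI}$.
\end{corollary}

\begin{proof}
Take any subsequence along which both the priors and the decisions converge.
The limiting decision is minimax, because the maximal risk is lower semicontinuous.
Equation \eqref{bayes} passes to the limit, so the limiting prior is a minimax prior and equals $\pi_{LI}$.
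\end{proof}

Outside the saturated cases, a Bayesian whose predictions are exactly minimax must give probability one to at most $k+1$ parameter values, fixed before the data are seen.
The difficulty with credible regions noted by Tanaka is then a consequence of minimaxity itself, and no other choice of prior removes it.

\begin{thebibliography}{99}

\bibitem[Aitchison(1975)]{Aitchison1975}
Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika} 62, 547--554.

\bibitem[Barndorff-Nielsen(1978)]{BN1978}
Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

\bibitem[Berger et al.(1989)]{BBM1989}
Berger, J. O., Bernardo, J. M. and Mendoza, M. (1989). On priors that maximize expected information. In \emph{Recent Developments in Statistics and Their Applications}, 1--20. Freedom Academy.

\bibitem[Braess and Sauer(2004)]{BS2004}
Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. \emph{J. Approx. Theory} 128, 187--206.

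\bibitem[Dytso et al.(2022)]{Dytso2022}
Dytso, A., Goldenbaum, M., Poor, H. V. and Shamai, S. (2022). A dimensionality reduction method for finding least favorable priors with a focus on Bregman divergence. \emph{AISTATS}; arXiv:2202.11598.

\bibitem[Favano et al.(2026)]{Favano2026}
Favano, A., Baniasadi, M., Zieder, I., Barletta, L. and Dytso, A. (2026). The binomial channel: on capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683.

\bibitem[Grassberger(2003)]{Grassberger2003}
Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

\bibitem[Hodges and Lehmann(1950)]{HL1950}
Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21, 182--197.

\bibitem[Karlin and Studden(1966)]{KS1966}
Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

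\bibitem[Komaki(2011)]{Komaki2011}
Komaki, F. (2011). Bayesian predictive densities based on latent information priors. \emph{J. Statist. Plann. Inference} 141, 3705--3715.

\bibitem[Komaki(2012)]{Komaki2012}
Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. \emph{Electron. J. Stat.} 6, 934--957.

\bibitem[Krichevskiy(1998)]{Krichevskiy1998}
Krichevskiy, R. E. (1998). Laplace's law of succession and universal encoding. \emph{IEEE Trans. Inform. Theory} 44, 296--303.

\bibitem[Kulpa(1997)]{Kulpa1997}
Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104, 545--550.

\bibitem[Tanaka(2014)]{Tanaka2014}
Tanaka, F. (2014). An analytic example of latent information prior. arXiv:1410.2961.

\end{thebibliography}

\end{document}
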